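# A Short Proof of the Classification Guarantee for Flow-Based Distribution Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Jiao, Ma, Qi and Sun, which bounds the nearest-centroid error of a representation by its Flow-Based Distribution Matching (FBDM) loss. The original argument separates the class means after the learned flow. It then carries this separation back, correcting for the failure of a nonlinear flow to commute with averaging. We work instead with the mean distance from a point to a class, which a Lipschitz map controls directly. Two short lemmas and Markov's inequality give the theorem with its assumptions, threshold and constants unchanged. The same lemmas give a bound that is linear in the loss, under a weaker margin condition.

## 1 Introduction

A self-supervised encoder has to bring the views of an image together while keeping different classes apart. Distribution Matching (DM) pursues the second goal by fitting the law of the representations to a reference with separated components (Jiao et al., 2026a). FBDM does so through an auxiliary flow, trained to carry the representations to that reference (Jiao et al., 2026b). Theorem 1 of the latter paper states that, once the population loss $\mathcal R$ is below an explicit threshold, the nearest-centroid rule $G_f$ satisfies

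$$
\operatorname{Err}(G_f)\le(1-\sigma)+C_{\rm err}\sqrt{\mathcal R}.
$$

Here $\sigma$ measures the fraction of each class that the augmentations connect.

The difficulty is that the reference separates the classes at the end of the flow, whereas $G_f$ acts at its start. The original proof links the two through four families of vectors: the means of the reference components, the terminal class means, the images of the initial class means under the flow, and the initial class means themselves. Each link needs its own estimate.

We average distances instead of vectors. Let $\rho_k(z)$ be the mean distance from $z$ to the initial representations of class $k$. The proof answers three questions about this function: (i) how large it can be at an image of class $k$; (ii) whether $\rho_k$ and $\rho_j$ can both be small at one point; and (iii) what a classification error implies about them.

Our contributions are:

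- A self-contained proof of the theorem at full strength. It uses no terminal or reference means, no comparison between flowing and averaging, and no estimate of the distance between centroids.
- A stronger bound from the same lemmas, in which the error above $1-\sigma$ is linear in the loss and no view tolerance has to be chosen.

## 2 Related Work

The only earlier proof of the theorem that we know is in Appendix C.3 of Jiao et al. (2026b). Its leakage assumption comes from DM (Jiao et al., 2026a), and its augmentation model from Huang et al. (2023). We keep two ideas of Huang et al.: joining two core images through their closest views, and charging errors to images that are outside the cores or poorly aligned.

We also keep the standard stability estimate for flow matching (Albergo and Vanden-Eijnden, 2023, Proposition 3; Benton et al., 2024, Theorem 1; Jiao et al., 2026b, Lemma 7), and prove the form that we need.

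Comparing a point with a class through an average is a familiar device, for example in learning with similarity functions (Balcan and Blum, 2006). Chuang et al. (2021) measure the concentration and separation of classes in Wasserstein distance. Our $\rho_k(z)$ is a quantity of that kind, namely the $W_1$ distance from a point mass to a class law. Here it replaces the analysis of means across the flow.

## 3 The FBDM Model

We recall the population setting of Jiao et al. (2026b).

**Notation.** Norms are Euclidean, $\mathbb S$ is the unit sphere of $\mathbb R^{d^\star}$, and $[K]=\{1,\dots,K\}$ with $K\ge2$. A labeled image is a pair $(X,Y)\sim P$ in $\mathcal X\times[K]$, where $\mathcal X\subseteq\mathbb R^d$. Put $p_k=P(Y=k)$ and $p_{\min}=\min_kp_k>0$. We write $P_k$ for the law of $X$ given $Y=k$, and $\mathbb E_k$ for expectation given $Y=k$.

### 3.1 Representations and the Reference

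Let $\mathcal T$ be a family of $N_{\rm aug}$ measurable maps $\mathcal X\to\mathcal X$, one of which is the identity. Let $A,A'$ be uniform on $\mathcal T$, independent of each other and of $(X,Y)$. An encoder $f:\mathcal X\to\mathbb S$ gives the initial representation $Z_0=f(A(X))$.

The reference is a mixture $\nu_\varepsilon=\sum_{j=1}^Kw_jQ_j^\varepsilon$ with positive weights. Component $Q_j^\varepsilon$ is the law of a normalized random perturbation of a center $c_j\in\mathbb S$, and has support $\mathcal S_j\subseteq\mathbb S$. The geometry satisfies

$$
\Delta_{\mathcal C}:=\min_{i\ne j}\|c_i-c_j\|>2r_\varepsilon,
\qquad
r_\varepsilon:=\max_j\sup_{r\in\mathcal S_j}\|r-c_j\|.
$$

In particular, distinct supports are at distance at least $\Delta_{\mathcal C}-2r_\varepsilon$, and $\nu_\varepsilon(\mathcal S_j)=w_j$.

### 3.2 Paths and the Learned Flow

FBDM couples $Z_0$ with a target $Z_1\sim\nu_\varepsilon$. It joins them by a reparameterized great-circle arc $(Z_t)_{0\le t\le1}$ with velocity $U_t=\mathrm dZ_t/\mathrm dt$. A learned field $v:\mathbb R^{d^\star}\times[0,1]\to\mathbb R^{d^\star}$ generates the flow

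$$
\Phi_t(z)=z+\int_0^tv(\Phi_s(z),s)\,\mathrm ds,
$$

which is well defined under Assumption 2 below. The terminal representation is $\widehat Z_1=\Phi_1(Z_0)$, and its law is $\widehat p_1$.

## 4 Theoretical Analysis

### 4.1 Questions Guiding the Proof

The three questions of Section 1 have short answers. Alignment makes a core image close, on average, to its own class. The flow prevents any point from being close, on average, to two classes. A well-aligned core image that is misclassified would be such a point. The details are in Appendix A.2.

### 4.2 Population Loss and Assumptions

Let $T$ be an independent time with density $q_T$ on $[0,1]$, and fix $\lambda>0$. The FBDM loss is $\mathcal R=\mathcal R_{\rm FM}+\lambda\mathcal R_{\rm align}$, where

$$
\mathcal R_{\rm FM}=\frac1{d^\star}\mathbb E\|v(Z_T,T)-U_T\|^2,
\qquad
\mathcal R_{\rm align}=\frac1{d^\star}\mathbb E\|f(A(X))-f(A'(X))\|^2.
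$$

The following assumptions are those of Jiao et al. (2026b).

**Assumption 1 (Augmentations and encoder).** The encoder is $L_f$-Lipschitz. For some $\sigma\in(0,1]$ and $\delta\ge0$, there are measurable cores $C_k^\circ\subseteq\operatorname{supp}P_k$ with $P_k(C_k^\circ)\ge\sigma$ and

$$
\min_{B,B'\in\mathcal T}\|B(x)-B'(x')\|\le\delta
\qquad\text{for all }x,x'\in C_k^\circ.
$$

**Assumption 2 (Field and time density).** The field is measurable in $t$ and $\ell(t)$-Lipschitz in $z$, with $\int_0^1\ell(t)\,\mathrm dt\le L_v<\infty$ and $\int_0^1\|v(0,t)\|\,\mathrm dt<\infty$. The paths $t\mapsto Z_t$ are absolutely continuous, and both $\mathbb E\int_0^1\|U_t\|^2\,\mathrm dt$ and $\mathbb E\|U_T\|^2$ are finite. Almost everywhere, $q_T\ge q_{\min}>0$.

Write $W=W_1(\widehat p_1,\nu_\varepsilon)$ for the least value of $\int\|y-r\|\,\Gamma(\mathrm dy,\mathrm dr)$ over couplings $\Gamma$ of these two laws. Given an optimal coupling $\Gamma^\star$, set

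$$
\pi_k(y)=P(Y=k\mid\widehat Z_1=y),
\qquad
q_{kj}=\int\pi_k(y)\mathbf 1\{r\in\mathcal S_j\}\,\Gamma^\star(\mathrm dy,\mathrm dr).
$$

Let $\tau$ be a permutation of $[K]$ maximizing $\sum_kq_{k,\tau(k)}$.

**Assumption 3 (Transport identifiability).** For a constant $C_{\rm id}>0$ and some optimal coupling,

$$
\max_k\{p_k+w_{\tau(k)}-2q_{k,\tau(k)}\}\le C_{\rm id}W.
$$

### 4.3 The Misclassification Guarantee

The centroids are $m_k=\mathbb E_kZ_0$. The classifier is $G_f(x)=\arg\min_k\|f(x)-m_k\|$, with any fixed rule for ties, and $\operatorname{Err}(G_f)=P(G_f(X)\ne Y)$. Put

$$
\Delta_0=e^{-L_v}(\Delta_{\mathcal C}-2r_\varepsilon),
\qquad
C_{\rm FM}=\frac{2(1+2C_{\rm id})}{p_{\min}}\sqrt{\frac{d^\star}{q_{\min}}}.
$$

**Theorem 1 (Jiao et al., 2026b, Theorem 1).** *Under Assumptions 1–3, let $\varepsilon_{\rm al}>0$ satisfy*

$$
g_{\rm aug}:=\Delta_0-4L_f\delta-8\varepsilon_{\rm al}-12(1-\sigma)>0,
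$$

*and define*

$$
C_{\rm err}=\frac{N_{\rm aug}}{\varepsilon_{\rm al}}\sqrt{\frac{d^\star}{\lambda}},
\qquad
C_{\rm sep}=C_{\rm FM}+\frac{12C_{\rm err}}{p_{\min}},
\qquad
r_0=\left(\frac{g_{\rm aug}}{2C_{\rm sep}}\right)^2.
$$

*Whenever $\mathcal R\le r_0$,*

$$
\operatorname{Err}(G_f)\le(1-\sigma)+C_{\rm err}\sqrt{\mathcal R}.
$$

Neither of our lemmas involves $\varepsilon_{\rm al}$. Using a second moment in the last step of the proof gives the following refinement (Appendix A.3).

**Proposition 1 (A bound linear in the loss).** *Under Assumptions 1–3, suppose that*

$$
g:=\Delta_0-3L_f\delta-8(1-\sigma)-C_{\rm FM}\sqrt{\mathcal R_{\rm FM}}
-\frac{4}{p_{\min}}\sqrt{N_{\rm aug}d^\star\mathcal R_{\rm align}}>0.
$$

*Then*

$$
\operatorname{Err}(G_f)\le(1-\sigma)+\frac{4N_{\rm aug}d^\star}{g^2}\,\mathcal R_{\rm align}.
$$

*Under the hypotheses of Theorem 1, $g\ge8\varepsilon_{\rm al}$ and the last term is at most $C_{\rm err}^2\mathcal R/(16N_{\rm aug})$.*

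## 5 Conclusion

The FBDM guarantee follows from an upper and a lower bound on the mean distance to a class. This removes the need to follow class means through the flow, and it improves the dependence on the loss. As in the original theorem, the results concern population centroids, with one reference component per class, and assume transport identifiability.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been machine-checked.

## Appendix A: Theoretical Analysis

### A.1 Key Notation and Proof Sketch

The proof uses the mean distance to class $k$ and the diameter of the encoded views of an image:

$$
\rho_k(z)=\mathbb E_k\|z-Z_0\|,
\qquad
\omega(x)=\max_{B,B'\in\mathcal T}\|f(B(x))-f(B'(x))\|.
$$

As an average of distance functions, $\rho_k$ is convex and 1-Lipschitz on $\mathbb R^{d^\star}$. Jensen's inequality gives $\|z-m_k\|\le\rho_k(z)$.

**Proof sketch.** There are three steps.

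1. **Bound $\rho_k$ from above.** Lemma 2 does this at core images and at $m_k$, in terms of $\omega$.
2. **Bound $\rho_k+\rho_j$ from below.** Lemma 3 does this at every point.
3. **Compare the bounds at an error.** A misclassified core image must have large $\omega$, which is rare by Markov's inequality.

The table shows what becomes of each part of the original proof.

| Jiao et al. (2026b), Appendix C.3 | Here |
|---|---|
| Stable-view set and concentration of stable cores (their Lemmas 3–4) | One pointwise inequality, (2), averaged |
| Flow stability (their Lemmas 5–7) | Kept, as the single estimate (4) |
| Moment decomposition comparing terminal and reference means (their Lemma 8) | One scalar inequality, (6), integrated |
| Comparison of $\Phi_1(m_k)$ with the terminal class mean | Not needed |
| Separation of the terminal means, then of the initial means | Not needed |

### A.2 Proof of Theorem 1

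#### A.2.1 Alignment and the Distance to One Class

**Lemma 2 (Alignment controls the mean distance within a class).** *Let $\bar u=2(1-\sigma)+\mathbb E\omega(X)/p_{\min}$. Under Assumption 1, for every $k$ and every $x\in C_k^\circ$,*

$$
\rho_k(f(x))\le\omega(x)+L_f\delta+\bar u,
\qquad
\rho_k(m_k)\le L_f\delta+2\bar u.
\tag{1}
$$

*Proof.* Let $u$ equal $\omega$ on $C_k^\circ$ and $2$ elsewhere. Since $\mathbb E_k\omega(X)\le\mathbb E\omega(X)/p_k$, we have $\mathbb E_ku(X)\le\bar u$. For all $x,x'\in\mathcal X$ and $B,B'\in\mathcal T$,

$$
\|f(B(x))-f(B'(x'))\|\le u(x)+L_f\delta+u(x').
\tag{2}
$$

If both images are in the core, this is the triangle inequality through the encodings of their closest views. Otherwise the right side is at least $2$, the diameter of $\mathbb S$.

Averaging (2) over $x'\sim P_k$ and uniform $B'$ gives

$$
\rho_k(f(B(x)))\le u(x)+L_f\delta+\bar u.
$$

Taking $x\in C_k^\circ$ and $B$ the identity proves the first bound. Averaging over $x\sim P_k$ and uniform $B$ instead, and using convexity, gives $\rho_k(m_k)\le\mathbb E_k\rho_k(Z_0)\le L_f\delta+2\bar u$. ∎

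#### A.2.2 Velocity Regression and the Distance to Two Classes

We use Grönwall's inequality: if $h$ is continuous, $\ell\ge0$ is integrable, and $h(t)\le c+\int_0^t\ell h$ on $[0,1]$, then $h(1)\le c\exp(\int_0^1\ell)$. It holds because $(c+\int_0^t\ell h)\exp(-\int_0^t\ell)$ is nonincreasing.

**Lemma 3 (No point is close to two classes).** *Under Assumptions 2 and 3, for all $z\in\mathbb R^{d^\star}$ and $k\ne j$,*

$$
\rho_k(z)+\rho_j(z)\ge\Delta_0-C_{\rm FM}\sqrt{\mathcal R_{\rm FM}}.
\tag{3}
$$

*Proof.* Let $\gamma:[0,1]\to\mathbb R^{d^\star}$ be absolutely continuous. Then

$$
\Phi_t(z)-\gamma_t=z-\gamma_0+\int_0^t[v(\gamma_s,s)-\dot\gamma_s]\,\mathrm ds
+\int_0^t[v(\Phi_s(z),s)-v(\gamma_s,s)]\,\mathrm ds.
$$

The last integrand has norm at most $\ell(s)\|\Phi_s(z)-\gamma_s\|$, so Grönwall's inequality yields

$$
\|\Phi_1(z)-\gamma_1\|\le e^{L_v}\left(\|z-\gamma_0\|+\int_0^1\|v(\gamma_t,t)-\dot\gamma_t\|\,\mathrm dt\right).
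\tag{4}
$$

The choice $\gamma_t=\Phi_t(z')$ shows that $\Phi_1$ is $e^{L_v}$-Lipschitz. The choice $\gamma_t=Z_t$, $z=Z_0$, followed by Cauchy–Schwarz and $q_T\ge q_{\min}$, shows that

$$
W\le\mathbb E\|\widehat Z_1-Z_1\|
\le e^{L_v}\,\mathbb E\int_0^1\|v(Z_t,t)-U_t\|\,\mathrm dt
\le e^{L_v}\sqrt{\frac{d^\star\mathcal R_{\rm FM}}{q_{\min}}}.
\tag{5}
$$

Now put $F_k=\mathcal S_{\tau(k)}$. Since $F_k\subseteq\mathbb S$, every $y\in\mathbb R^{d^\star}$ and $r\in\mathbb S$ satisfy

$$
\operatorname{dist}(y,F_k)\le\|y-r\|+2\cdot\mathbf 1\{r\notin F_k\}.
\tag{6}
$$

Multiply by $\pi_k(y)\in[0,1]$ and integrate against $\Gamma^\star$, whose first marginal is the law of $\widehat Z_1$. This gives

$$
p_k\,\mathbb E_k\operatorname{dist}(\widehat Z_1,F_k)
\le W+2(p_k-q_{k,\tau(k)})\le(1+2C_{\rm id})W.
$$

The last step uses Assumption 3 and $q_{k,\tau(k)}\le\nu_\varepsilon(F_k)=w_{\tau(k)}$.

The function $\operatorname{dist}(\Phi_1(\cdot),F_k)$ is $e^{L_v}$-Lipschitz. Comparing its values at $z$ and $Z_0$ and applying $\mathbb E_k$, we obtain

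$$
\operatorname{dist}(\Phi_1(z),F_k)\le e^{L_v}\rho_k(z)+\frac{(1+2C_{\rm id})W}{p_{\min}}.
$$

Add the same inequality for $j$. The left sides sum to at least $\operatorname{dist}(F_k,F_j)\ge\Delta_{\mathcal C}-2r_\varepsilon$. Dividing by $e^{L_v}$ and inserting (5) proves (3). ∎

#### A.2.3 The Classification Bound

*Proof of Theorem 1.* Suppose that $x\in C_k^\circ$ and $G_f(x)=j\ne k$, and put $z=f(x)$. Then

$$
\|z-m_j\|\le\|z-m_k\|\le\rho_k(z).
$$

Since $\rho_j$ is 1-Lipschitz, $\rho_j(z)\le\rho_k(z)+\rho_j(m_j)$. By (3) and (1),

$$
\Delta_0-C_{\rm FM}\sqrt{\mathcal R_{\rm FM}}
\le2\rho_k(z)+\rho_j(m_j)
\le2\omega(x)+3L_f\delta+4\bar u.
$$

Thus every misclassified core image has $2\omega(x)\ge M$, where

$$
M:=\Delta_0-3L_f\delta-8(1-\sigma)-C_{\rm FM}\sqrt{\mathcal R_{\rm FM}}-\frac{4\,\mathbb E\omega(X)}{p_{\min}}.
$$

As $P(X\notin C_Y^\circ)\le1-\sigma$, it follows that

$$
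\operatorname{Err}(G_f)\le(1-\sigma)+P(2\omega(X)\ge M).
\tag{7}
$$

It remains to insert the constants. Bounding the maximum in $\omega^2$ by the sum over all $N_{\rm aug}^2$ pairs gives

$$
\mathbb E\omega(X)\le\sqrt{\mathbb E[\omega(X)^2]}
\le N_{\rm aug}\sqrt{d^\star\mathcal R_{\rm align}}
\le\varepsilon_{\rm al}C_{\rm err}\sqrt{\mathcal R}.
\tag{8}
$$

Because $8\varepsilon_{\rm al}<\Delta_0\le2$, we have $C_{\rm FM}+4\varepsilon_{\rm al}C_{\rm err}/p_{\min}\le C_{\rm sep}$. Hence, for $\mathcal R\le r_0$,

$$
M\ge g_{\rm aug}+8\varepsilon_{\rm al}-C_{\rm sep}\sqrt{\mathcal R}\ge8\varepsilon_{\rm al}.
\tag{9}
$$

By Markov's inequality and (8), the probability in (7) is at most $\mathbb E\omega(X)/(4\varepsilon_{\rm al})\le\frac14C_{\rm err}\sqrt{\mathcal R}$. This proves the theorem. ∎

### A.3 A Bound Linear in the Loss

*Proof of Proposition 1.* Inequality (7) used only Assumptions 1–3. Fix $x$, and let $z_1,\dots,z_{N_{\rm aug}}$ be its encoded views, with average $\bar z$. For $i\ne j$,

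$$
\|z_i-z_j\|^2\le2\|z_i-\bar z\|^2+2\|z_j-\bar z\|^2
\le2\sum_a\|z_a-\bar z\|^2
=\frac1{N_{\rm aug}}\sum_{a,b}\|z_a-z_b\|^2.
$$

Therefore $\mathbb E[\omega(X)^2]\le N_{\rm aug}d^\star\mathcal R_{\rm align}$, and Cauchy–Schwarz gives $M\ge g>0$. Markov's inequality for $\omega^2$ now bounds the probability in (7) by $4N_{\rm aug}d^\star\mathcal R_{\rm align}/g^2$.

Under the hypotheses of Theorem 1, $\sqrt{N_{\rm aug}d^\star\mathcal R_{\rm align}}\le\varepsilon_{\rm al}C_{\rm err}\sqrt{\mathcal R}$, so the calculation (9) applies with $g$ in place of $M$. Thus $g\ge8\varepsilon_{\rm al}$, and

$$
\frac{4N_{\rm aug}d^\star}{g^2}\,\mathcal R_{\rm align}
\le\frac{N_{\rm aug}d^\star\mathcal R}{16\lambda\varepsilon_{\rm al}^2}
=\frac{C_{\rm err}^2\mathcal R}{16N_{\rm aug}}.
$$

∎
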